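# A Short Proof That Time-Shifted Gelfand-Pinsker Coding Achieves Marton's Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Runge and Kramer showed that time-shifted alternating Gelfand-Pinsker encoding achieves Marton's private-message region, with two auxiliary random variables, for two-receiver discrete memoryless broadcast channels. A short, self-contained proof of this theorem is given. It replaces bins by exponential clocks, as in the work of Li and Anantharam, but uses no matching, covering, packing, or typicality lemma. The error analysis is one union bound followed by the weak law of large numbers.

## I. Introduction

Marton's region [1], [2] is a classical inner bound for broadcast channels (BCs). Its corner points are reached by encoding one message first and treating the result as the state of a Gelfand-Pinsker (GP) encoder [3] for the other message. Runge and Kramer [4] reach the remaining points by offsetting the blocks of the two receivers, so that the two encoders take turns at precoding. They call the scheme time-shifted alternating (TSA) GP encoding. It is a dual of the multi-access scheme in [5] and requires neither time-sharing nor rate-splitting.

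The proof in [4] uses random bins and joint typicality. It rests on a covering lemma for the encoders, a conditional typicality lemma for the transmitted words, and a packing bound for the other words; see [6] for these tools. GP coding has also been analyzed without typicality: the paper [7] uses one-shot covering and packing lemmas; the paper [8] uses likelihood encoders and decoders; and the paper [9] uses the Poisson functional representation. The closest work is that of Li and Anantharam [10], who let the encoder and decoder run races on shared random clocks. Their Poisson matching lemma bounds the probability that the two races have different winners. Finite-alphabet versions appear in [11], [12].

This paper reproves [4, Thm. 1] with the races of [10] but without a matching lemma. A receiver needs only the message, so the clocks of the transmitted message need not be compared with each other. The clocks of all other messages are independent of the transmission, and the usual point-to-point union bound [13], [14] applies to them. We use races only on the precoded part of each block, which lets one code serve all blocks. Races with separate randomness for each message are also used in watermarking [15]. The polar coding results of [4] are not considered here.

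Section II collects notation and the facts we need. Section III states and proves the theorem, and Section IV concludes.

## II. Preliminaries

### A. Notation

Alphabets are finite, letters of probability zero are deleted, and logarithms are to base 2. We write $[M]=\{1,\dots,M\}$, $P_U^\ell$ for a product distribution, and $[a,b]$ for the concatenation of two strings. We set $z/0=\infty$ for $z>0$.

For a pair of random variables $(U,Y)$, define the likelihood ratio

$$\rho_{UY}(u^\ell,y^\ell)=\prod_{i=1}^{\ell}\frac{P_{U|Y}(u_i|y_i)}{P_U(u_i)} \tag{1}$$

where an empty product is 1. We have $\mathbb E[\log\rho_{UY}(U,Y)]=\mathbb I(U;Y)$ and

$$P_U^\ell(u^\ell)\,\rho_{UY}(u^\ell,y^\ell)=P_{U|Y}^\ell(u^\ell|y^\ell). \tag{2}$$

### B. Exponential Races

An exponential random variable $Z$ of rate $\lambda$ satisfies

$$\Pr(Z\le t)=1-e^{-\lambda t}\le\lambda t,\qquad t\ge0. \tag{3}$$

The variable $Z/c$ has rate $c\lambda$, where rate zero means the value $\infty$.

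Let $p$ be a distribution on a finite set, and give each element $a$ an independent exponential variable of rate $p(a)$. Let $T$ be the smallest of these variables and $A$ the element that attains it. Then

$$\Pr(A=a,\,T>t)=\int_t^\infty p(a)e^{-p(a)s}\,e^{-(1-p(a))s}\,ds=p(a)e^{-t}. \tag{4}$$

Thus $A\sim p$, and $T$ is exponential of rate 1 and independent of $A$.

### C. Marton's Region

Consider a memoryless BC $P_{Y_1Y_2|X}$ and a distribution $P_{UVX}$ such that $(U,V)-X-(Y_1,Y_2)$ is a Markov chain. As in [4], Marton's region consists of the non-negative pairs with

$$\begin{gathered}R_1\le\mathbb I(U;Y_1),\qquad R_2\le\mathbb I(V;Y_2),\\ R_1+R_2\le\mathbb I(U;Y_1)+\mathbb I(V;Y_2)-\mathbb I(U;V).\end{gathered} \tag{5}$$

We may assume $X=g(U,V)$ for a function $g$. Indeed, one can write $X$ as a function of $(U,V,W)$ with $W$ finite and independent of $(U,V)$. Replacing $U$ by $(U,W)$ preserves $\mathbb I(U;V)$ and $\mathbb I(V;Y_2)$ and cannot decrease $\mathbb I(U;Y_1)$.

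For each pair in (5) there is an $\alpha\in[0,1]$ with

$$R_1\le\mathbb I(U;Y_1)-\alpha\,\mathbb I(U;V),\qquad R_2\le\mathbb I(V;Y_2)-(1-\alpha)\,\mathbb I(U;V). \tag{6}$$

To see this, take the largest $\alpha\in[0,1]$ that satisfies the first inequality. Either $\alpha=1$ or that inequality is tight, and in both cases (5) gives the second.

## III. TSA Encoding with Random Codes

We first recall the scheme of [4]. Let $n=n_1+n_2$. A code word for receiver $k$ is a *head* of length $n_k$ followed by a *tail* of length $n-n_k$. The words of receiver 2 are delayed by $n_1$ symbols, so that each head is aligned with a tail of the other receiver. With successive messages $m_1,m_1^+$ for receiver 1 and $m_2^-,m_2$ for receiver 2, the layout is as follows.

| Segment length | $n_1$ | $n_2$ | $n_1$ |
|---|---|---|---|
| Receiver 1, letters $u_i$ | head for $m_1$ | tail for $m_1$ | head for $m_1^+$ |
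| Receiver 2, letters $v_i$ | tail for $m_2^-$ | head for $m_2$ | tail for $m_2$ |

In a *TSA-GP code*, a tail is a function of its message alone. A head is a function of its message and of the aligned tail, which is its state. The channel input is $x_i=g(u_i,v_i)$, and each receiver decodes a message from the $n$ outputs of the corresponding block. The same deterministic maps are used in every block.

Messages are independent and uniform on $[M_1]$ and $[M_2]$. The block error probability $P_{e,k}$ of receiver $k$ is therefore the same for all blocks.

**Theorem 1** (Runge and Kramer [4]). *Consider a two-receiver memoryless BC with finite alphabets and a pair $(R_1,R_2)$ in Marton's region (5). For every $\epsilon>0$, there are TSA-GP codes of length $n$ with $M_k=\lceil2^{n(R_k-\epsilon)}\rceil$, $k=1,2$, such that $P_{e,1}+P_{e,2}\to0$ as $n\to\infty$.*

*Proof.* Choose $\alpha$ as in (6), and let $n_1=\lfloor\alpha n\rfloor$ and $n_2=n-n_1$. We describe receiver 1. For receiver 2, exchange $U$ with $V$ and the indices 1 with 2.

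*Code Construction:* For each $m\in[M_1]$, draw a tail $B_1(m)\sim P_U^{n_2}$. For each $m$ and each possible head $a\in\mathcal U^{n_1}$, draw an exponential *clock* $Z_1(m,a)$ of rate $P_U^{n_1}(a)$. All draws, including those for receiver 2, are independent.

*Encoding:* Given the message $m_1$ and the state $v^{n_1}$, use the code word $[a,B_1(m_1)]$ whose head $a$ minimizes

$$\frac{Z_1(m_1,a)}{\rho_{UV}(a,v^{n_1})}. \tag{7}$$

*Decoding:* Given $y_1^n$, output the message of the pair $(m,a)$ with the smallest *score*

$$\frac{Z_1(m,a)}{\rho_{UY_1}([a,B_1(m)],\,y_1^n)}. \tag{8}$$

Ties in (7) and (8) are broken by a fixed rule.

*Analysis:* Fix the messages. Let $U^n,V^n,Y_1^n$ be the strings in the block that carries $m_1$, with probabilities taken over the code and the channel. By (2), the variables (7) have rates $P_{U|V}^{n_1}(a|v^{n_1})$. By (4), the selected head has this distribution, and the minimum $T$ of (7) is exponential of rate 1. The same holds for the heads of receiver 2.

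The first $n_1$ pairs $(U_i,V_i)$ are determined by $B_2(m_2^-)$ and $Z_1(m_1,\cdot)$. The last $n_2$ pairs are determined by $B_1(m_1)$ and $Z_2(m_2,\cdot)$. These four objects are independent, even if $m_2^-=m_2$. Hence $(U^n,V^n,Y_1^n)$ has exactly the distribution $P_{UVY_1}^n$. Comparing (7) and (8), the transmitted pair has the score

$$S=T\,\frac{\rho_{UV}(U^{n_1},V^{n_1})}{\rho_{UY_1}(U^n,Y_1^n)} \tag{9}$$

which is almost surely positive and finite.

An error requires a pair $(m,a)$ with $m\ne m_1$ and score at most $S$. The tail and clocks of such an $m$ are not among the four objects above, so they are independent of $(S,Y_1^n)$. Condition on $S=s$ and $Y_1^n=y_1^n$. By the union bound, (3), and (2), the probability that a given $m\neq m_1$ has a score at most $s$ is at most

$$\sum_{a,b}P_U^{n_2}(b)\cdot P_U^{n_1}(a)\,s\,\rho_{UY_1}([a,b],y_1^n)=s\sum_{u^n}P^n_{U|Y_1}(u^n|y_1^n)=s. \tag{10}$$

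Summing over $m\ne m_1$, the error probability averaged over codes satisfies

$$\bar P_{e,1}\le\mathbb E\big[\min\{1,(M_1-1)S\}\big]. \tag{11}$$

The distribution of $T$ does not depend on $n$. Thus (9), the weak law of large numbers, and (6) give

$$\tfrac1n\log S\;\to\;\alpha\,\mathbb I(U;V)-\mathbb I(U;Y_1)\le-R_1 \tag{12}$$

in probability. Since $M_1-1\le2^{n(R_1-\epsilon)}$, we have $(M_1-1)S\to0$ in probability, and so $\bar P_{e,1}\to0$.

The same argument, with $1-\alpha$ in place of $\alpha$, gives $\bar P_{e,2}\to0$. Finally, for each $n$, some realization of the tails and clocks has $P_{e,1}+P_{e,2}\le\bar P_{e,1}+\bar P_{e,2}$. ∎

The proof has no bin rates to choose, no encoding failure event, and no separate case for the corner points. It also uses nothing about the losing clocks of the transmitted message, which are the only clocks biased by the encoder's choice. If one of them wins at the decoder, the message is still correct. This is why no matching lemma is needed.

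A finite transmission starts with a tail for receiver 2 and ends with a head for receiver 1, both for uniform dummy messages. Sending $J$ messages to each receiver then takes $Jn+n_1$ channel uses, with total error probability at most $J(P_{e,1}+P_{e,2})$. Choosing first $J$ and then $n$ large makes the overhead and the total error arbitrarily small.

The code ensemble differs from the one in [4], but it contains bins of the usual size. Let $L=2^{n(\alpha\mathbb I(U;V)+\epsilon)}$. By (3), the set $\{a:Z_1(m_1,a)\le L\}$ has expected size at most $L$. The selected head has the clock value $T\rho_{UV}(U^{n_1},V^{n_1})$, so it lies in this set with probability tending to one.

The argument also gives a bound for every $n$ and every shift. By (4), $T$ is independent of $(U^n,V^n,Y_1^n)$ and has mean 1. Applying Jensen's inequality to $T$ in (11) yields

$$\bar P_{e,1}\le\mathbb E\left[\min\left\{1,\,(M_1-1)\frac{\rho_{UV}(U^{n_1},V^{n_1})}{\rho_{UY_1}(U^n,Y_1^n)}\right\}\right] \tag{13}$$

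and likewise for receiver 2. This is a TSA counterpart of the GP bound in [10, Thm. 2].

## IV. Conclusions

We gave an elementary proof that TSA-GP encoding achieves the region (5) for two-receiver discrete memoryless BCs. Races on the heads give every block exactly the target distribution, averaged over codes, and independent clocks for different messages reduce the error analysis to a point-to-point union bound. As with random binning, the resulting codes have exponential size, and no claim is made about efficient encoding or decoding.
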